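# A Short Proof of Myopic Optimality in Two-Type Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose each of $n$ independent arms has one of two known reward distributions, and rewards are discounted geometrically. Banks and Sundaram deduced from the Gittins index theorem that it is optimal always to play an arm with the highest current expected reward. We give a short, self-contained proof that uses no index. An arm is compared with its best rival. Playing the arm does not change who that rival is, so Feldman's two-armed interchange argument applies for every $n$. The proof allows arbitrary distributions with finite means, and it also covers finite horizons and nonincreasing discount sequences.

Keywords: **n-armed bandit problems, myopic strategies, interchange argument, backward induction**

## 1. Introduction

This paper gives an elementary proof of Theorem 1 of Banks and Sundaram (1990): myopic strategies are optimal in a geometrically discounted bandit whose independent arms are each of one of two types. The proof rests on a single recursion, equation (4.4) below. It shows that the advantage of an arm over the best of the other arms is nondecreasing in the probability that the arm is of the better type. The advantage is zero when the two arms are tied, and the theorem follows.

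The earlier proofs known to us have two parts. One is the theorem of Gittins and Jones (1974), and the other is the monotonicity of the Gittins index in the prior. Banks and Sundaram (1990) obtain the second part from the convexity of the value of a stopping problem. Their published paper (1992) adds strict monotonicity, and with it uniqueness. The second part can be made brief by writing the index as a supremum of ratios over stopping times, but the passage from one arm to $n$ arms is then still left to the index theorem. Among the short proofs of that theorem, Weber (1992) uses optimal stopping and an auxiliary process of charges, and Tsitsiklis (1994) requires finitely many states. Our argument replaces both parts. It needs no stopping times, fixed points or convexity, and its only outside ingredients are Bayes' rule and Fubini's theorem.

The method is closest to that of Feldman (1962), who treats two arms known to be of opposite types. The plan of interchanging two plays, deriving a recursion for the advantage, and proving monotonicity by induction is his; Chen, Lin and Zhang (2022) give a recent account. Rodman (1978) extends Feldman's theorem to $n$ dependent arms, exactly one of which has the first distribution.[^1] Berry and Fristedt (1985, Theorem 4.3.9) cover two Bernoulli arms with a common two-point support under nonincreasing discounting. What we add is the observation that, among $n$ independent arms, the best rival of a given arm can serve as Feldman's second arm.[^2]

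Section 2 sets out the model, and Section 3 introduces the finite-horizon values. Section 4 proves the theorem and draws two further conclusions from the proof. Section 5 illustrates the recursion with Bernoulli rewards.

[^1]: We know Rodman's proof only at second hand, and the comparison with a best rival may have a counterpart there.

[^2]: For the related problem of finding a good arm quickly, Chandrasekaran and Karp (2014) and Katehakis, Ross and Zhao (2026) prove the myopic rule optimal. Both rely on index theorems.

## 2. The Problem

In each period $t=0,1,2,\dots$ a decision-maker plays one of $n\ge 2$ arms. Arm $i$ is of type $F_1$ with probability $p_i\in[0,1]$ and of type $F_2$ otherwise, independently across arms. Given the types, each play yields an independent reward drawn from the distribution of the arm played.

The distributions $F_1,F_2$ have finite means $\Gamma_1>\Gamma_2$. (If the means are equal, all strategies are optimal.) Let $f_1,f_2$ be their densities with respect to $\mu=F_1+F_2$. These always exist, so the continuous and discrete cases need not be separated. For $s\in[0,1]$ put

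$$\Gamma(s)=s\Gamma_1+(1-s)\Gamma_2,\qquad f^s=sf_1+(1-s)f_2,\qquad \beta(s,r)=\frac{sf_1(r)}{f^s(r)}, \tag{2.1}$$

with $\beta(s,r)=s$ when $f^s(r)=0$. Two properties of the Bayes map $\beta$ can be read from this definition:

(B1) $\beta(s,r)$ is nondecreasing in $s$;

(B2) $\beta(s,r)\ge s$ if $f_1(r)\ge f_2(r)$, and $\beta(s,r)\le s$ if $f_1(r)\le f_2(r)$.

A *strategy* $\sigma$ selects the arm $a_t$ for period $t$ as a measurable function of the history, and $\Sigma$ is the set of strategies. Let $p^t\in[0,1]^n$ be the vector of beliefs at the start of period $t$, with $p^0=p$. Given the history, if $a_t=i$ and $p_i^t=s$, then the reward $r$ has density $f^s$ and mean $\Gamma(s)$. The belief about arm $i$ moves to $\beta(s,r)$, and the other beliefs stay as they are.

For a discount factor $\delta\in(0,1)$, the worth of $\sigma$ over $T$ periods and over the infinite horizon are

$$W_T(\sigma)(p)=E\sum_{t=0}^{T-1}\delta^t\,\Gamma(p^t_{a_t}),\qquad W(\sigma)=\lim_{T\to\infty}W_T(\sigma). \tag{2.2}$$

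The limit exists because $\Gamma$ is bounded. A strategy is *optimal* if it maximizes $W$ over $\Sigma$.

## 3. Finite-horizon values

For a bounded Borel function $w$ on $[0,1]^n$, define

$$H_iw(p)=\int w\big(\beta(p_i,r),p_{-i}\big)f^{p_i}(r)\,d\mu(r),\qquad M_iw(p)=\Gamma(p_i)+\delta H_iw(p), \tag{3.1}$$

where $(s,p_{-i})$ is $p$ with its $i$th coordinate replaced by $s$. Thus $M_iw$ is the value of playing arm $i$ once and then receiving $w$. Both functions in (3.1) are again bounded and Borel. Set

$$V_0=0,\qquad V_{T+1}=\max_i M_iV_T. \tag{3.2}$$

This recursion treats the arms alike, so each $V_T$ is symmetric in its $n$ arguments. Consequently

$$p_i=p_j\quad\Longrightarrow\quad M_iV_T(p)=M_jV_T(p). \tag{3.3}$$

Under any strategy $\sigma$, the conditional expectation of $w(p^{t+1})$ given the history before period $t$ is $H_{a_t}w(p^t)$. Hence

$$V_T(p)-W_T(\sigma)(p)=E\sum_{t=0}^{T-1}\delta^t\big[V_{T-t}(p^t)-M_{a_t}V_{T-t-1}(p^t)\big], \tag{3.4}$$

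since the terms involving $V$ on the right telescope in expectation. Every bracket is nonnegative by (3.2), so $W_T(\sigma)\le V_T$.

## 4. The optimality of myopic rules

Call a strategy *myopic* if, with probability one, it plays in every period an arm maximizing $\Gamma(p_i^t)$, or equivalently an arm maximizing $p_i^t$. Ties may be broken in any manner.

**Theorem 1** (Banks and Sundaram). *Every myopic strategy $\sigma^m$ satisfies $W(\sigma^m)=\sup_{\sigma\in\Sigma}W(\sigma)$ at every prior $p\in[0,1]^n$.*

By (3.4), it is enough to show that an arm with the highest belief attains the maximum in (3.2). Lemma 1 interchanges two plays, Lemma 2 shows that updating preserves monotonicity, and Lemma 3 combines the two by induction.

Fix an arm $j$. Its *rival* $k(p)$ is the arm with the highest belief among those other than $j$, taking the lowest-numbered one in case of a tie. Write

$$p_*=p_{k(p)},\qquad H_*w(p)=H_{k(p)}w(p),\qquad M_*w(p)=M_{k(p)}w(p).$$

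The key fact is that *neither $k(p)$ nor $p_*$ depends on $p_j$.* The advantage of arm $j$ over its rival is

$$D_T=M_jV_T-M_*V_T. \tag{4.1}$$

In particular, $D_0(p)=\Gamma(p_j)-\Gamma(p_*)$.

**Lemma 1.** *For every bounded Borel $w$, $\;M_jM_*w-M_*M_jw=(1-\delta)D_0$.*

*Proof.* Fix $p$ and let $k=k(p)$. After a play of $j$, the rival is still $k$ and its belief is still $p_k$. Therefore

$$\begin{aligned}
M_jM_*w(p)&=\Gamma(p_j)+\delta\Gamma(p_k)+\delta^2H_jH_kw(p),\\
M_*M_jw(p)&=\Gamma(p_k)+\delta\Gamma(p_j)+\delta^2H_kH_jw(p).
\end{aligned} \tag{4.2}$$

The operators $H_j$ and $H_k$ act on different coordinates, so they commute by Fubini's theorem. Subtracting gives the result. □

**Lemma 2.** *If a bounded Borel $w$ is nondecreasing in $p_j$, then so are $H_*w$ and $H_jw$.*

*Proof.* The operator $H_*$ averages over another coordinate, and neither that coordinate nor the weights depend on $p_j$. This proves the first claim.

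For the second, fix $p_{-j}$ and put $u(s)=w(s,p_{-j})$. If $s<s'$, then by (B1),

$$\begin{aligned}
H_jw(s',p_{-j})-H_jw(s,p_{-j})&\ge\int u(\beta(s,r))\,\big[f^{s'}(r)-f^s(r)\big]\,d\mu(r)\\
&=(s'-s)\int\big[u(\beta(s,r))-u(s)\big]\big[f_1(r)-f_2(r)\big]\,d\mu(r).
\end{aligned}$$

The equality uses $\int(f_1-f_2)\,d\mu=0$. The last integrand is nonnegative by (B2). □

*Remark.* The second claim is the familiar fact that the posterior increases stochastically with the prior; see, for instance, Katehakis, Ross and Zhao (2026, Lemma 2).

**Lemma 3.** *For every $T\ge0$:*

*(i) for each arm $j$, the advantage $D_T$ is nondecreasing in $p_j$;*

*(ii) $V_{T+1}(p)=M_iV_T(p)$ whenever $p_i=\max_l p_l$.*

*Proof.* We first show that (i) implies (ii) for the same $T$. Let $p_i$ be a highest belief and take any $j\ne i$, so that $p_j\le p_*=p_i$. If $p_j$ is raised to $p_*$, then $D_T$ becomes zero by (3.3). So (i) gives $D_T(p)\le0$. Using (3.3) again,

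$$M_jV_T(p)\le M_*V_T(p)=M_iV_T(p),$$

which proves (ii).

We now prove (i) by induction. It holds for $D_0=\Gamma(p_j)-\Gamma(p_*)$. Suppose it holds for $T$, so that (ii) does too, and fix $j$. At every $p$, either $j$ or its rival has a highest belief. Hence $V_{T+1}=\max\{M_jV_T,M_*V_T\}$, which can be written in two ways:

$$V_{T+1}=M_*V_T+\max\{D_T,0\}=M_jV_T-\min\{D_T,0\}. \tag{4.3}$$

Apply $M_j$ to the first form and $M_*$ to the second, and subtract. Since $M_i(v+w)=M_iv+\delta H_iw$ for every $i$, Lemma 1 gives

$$D_{T+1}=(1-\delta)D_0+\delta H_j\max\{D_T,0\}+\delta H_*\min\{D_T,0\}. \tag{4.4}$$

The functions $D_0$, $\max\{D_T,0\}$ and $\min\{D_T,0\}$ are nondecreasing in $p_j$. By Lemma 2, so is $D_{T+1}$. □

*Proof of Theorem 1.* Under $\sigma^m$, every bracket in (3.4) vanishes almost surely by Lemma 3(ii). So $W_T(\sigma^m)=V_T\ge W_T(\sigma)$ for every $\sigma$ and every $T$. Let $T\to\infty$. QED

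The same proof has two further consequences. The first is the uniqueness statement of Banks and Sundaram (1992). The second extends the two-armed result of Berry and Fristedt to $n$ independent arms, under discounting to which the index theorem does not apply.

**Corollary 1.** *Every optimal strategy is myopic.*

*Proof.* The function $D_T-(1-\delta)D_0$ is nondecreasing in $p_j$. For $T=0$ it equals $\delta D_0$, and for $T\geq 1$ this follows from (4.4). It vanishes at $p_j=p_*$, so $-D_T\ge-(1-\delta)D_0$ when $p_j\le p_*$. Together with Lemma 3(ii), this gives, for all $p$ and $j$,

$$V_{T+1}(p)-M_jV_T(p)\ge(1-\delta)\big[\max_i\Gamma(p_i)-\Gamma(p_j)\big].$$

Substitute in (3.4) and let $T\to\infty$ to obtain

$$W(\sigma^m)-W(\sigma)\ge(1-\delta)\,E\sum_{t=0}^\infty\delta^t\big[\max_i\Gamma(p_i^t)-\Gamma(p_{a_t}^t)\big].$$

The right side is positive unless $\sigma$ is myopic. □

**Corollary 2.** *If $\alpha_0\ge\alpha_1\ge\dots\ge0$ and $\sum_t\alpha_t<\infty$, then every myopic strategy maximizes $E\sum_t\alpha_t\Gamma(p^t_{a_t})$.*

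*Proof.* Section 3 and Lemmata 1–3 hold unchanged for $\delta=1$. So a myopic strategy maximizes the undiscounted worth $W_T$ for every $T$. The stated objective equals $\sum_{T\ge1}(\alpha_{T-1}-\alpha_T)W_T$, an absolutely convergent series with nonnegative coefficients. □

## 5. A Bernoulli example

Let a type $F_1$ arm pay 1 or 0 with equal probability, and let a type $F_2$ arm always pay 0. Then $\Gamma(s)=s/2$, and a success reveals an arm to be of type $F_1$. Take two arms with $p=(2/3,1/3)$.

A failure on arm 1 lowers its belief only to $1/2$. The myopic strategy therefore plays arm 1 in each of the first two periods, with expected rewards $1/3$ and $1/3$. Playing arm 2 first and then acting myopically gives expected rewards

$$\frac16\qquad\text{and}\qquad\frac16\cdot\frac12+\frac56\cdot\frac13=\frac{13}{36}.$$

For $j=2$ we thus have $D_1(p)=-1/6+\delta/36$. This agrees with (4.4), whose three terms are $-(1-\delta)/6$, $\delta/36$ and $-\delta/6$.

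In this example the non-myopic play yields the more useful information, and it earns strictly more in the second period. With weights $\alpha_1>6\alpha_0$ and $\alpha_t=0$ for $t\ge2$, it beats the myopic strategy. So the monotonicity assumption in Corollary 2 cannot be dropped.
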